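# MARGIN MAXIMIZATION AND INERTIA OF SOFTMAX EXTRAGRADIENT FLOW IN BILINEAR ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A symmetric zero-sum game may have a polytope of equilibria, together with actions that none of them uses. Extragradient on softmax logits is known to favor pure equilibria in one family of such games, but no objective behind its choices has been identified. We show that the unused actions supply one. The ***geometric margin*** of an equilibrium is the geometric mean of the amounts by which it beats the $l$ unused actions, divided by the geometric mean of its $s$ positive probabilities. As it approaches the Nash set, the self-play extragradient flow moves like a heavy ball climbing this margin, with ***friction proportional to $s-l$***. We derive two consequences under a generic regularity condition. First, convergence to the Nash set implies convergence to a single policy unless $s=l$. Second, almost every equilibrium limit is either an extreme point or, only when $s>l$, a second-order critical point for margin maximization. When $s>l$, each nondegenerate local maximizer attracts an open set. We also prove that every trajectory converges under flat dominance, which was previously known in two special cases.

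## 1 INTRODUCTION

**Equilibrium Selection over the Simplex.** Implicit bias is best understood when the selected solution optimizes something. Gradient descent on separable data maximizes a margin (Soudry et al., 2018), and on homogeneous networks it approaches stationary points of a margin problem (Lyu & Li, 2020). In symmetric zero-sum games with a full-support equilibrium, optimistic multiplicative weights selects the KL projection of its initial policy onto the Nash set (Chen et al., 2025).

**Sparsity under Flat Dominance.** Anonymous (2026) studies extragradient applied directly to softmax logits. Its selection results concern *flat dominance*: the retained actions tie with one another and beat every other action. Almost every convergent trajectory then ends at a pure strategy. Convergence is proved when there are two actions of each kind, or when the cross-payoff matrix has rank one. The same paper gives a four-action game in which the policy approaches the Nash set and oscillates inside it forever.

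**Research Question and Results.** We ask:

*Does softmax extragradient maximize a margin against the actions that it discards?*

The answer depends on whether it keeps more actions than it discards.

**Policy Convergence (Section 3).** In a regular game, a trajectory that approaches the Nash set settles on a support. Unless the size $s$ of this support equals the number $l$ of unused actions, the policy converges to a critical point of the geometric margin (**Theorem 3.1**). Under flat dominance, all trajectories converge, in every dimension and rank (**Theorem 3.2**).

**Implicit Bias (Section 4).** Among nondegenerate critical points that are not extreme equilibria, exactly the local maximizers with $s>l$ attract positive measure (**Theorem 4.1**). Thus the flow can prefer a mixture even when sparser equilibria are available. When equilibria are nonunique and share one support, the sign of $s-l$ separates three regimes: selection, perpetual oscillation, and almost-everywhere failure to approach the Nash set (**Corollary 4.3**).

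**Notation.** Quotients and logarithms of vectors are entrywise, as is the product $\odot$. Vectors supported on $S$ are identified with elements of $\mathbb R^S$. AM, GM and HM denote the arithmetic, geometric and harmonic means of the entries. We write $\Sigma(x)=\operatorname{diag}(x)-xx^\top$, and $\Pi$ for orthogonal projection onto $\mathbf 1^\perp$. The symbols $\lesssim$ and $\asymp$ hide positive constants.

## 2 PROBLEM SETUP

**The Flow.** Let $A$ be a $K\times K$ skew-symmetric matrix, with symmetric Nash set $\mathcal{SN}=\{q\in\Delta_K:Aq\ge0\}$. For $\gamma>0$ and $p=\operatorname{softmax}(\theta)$, the flow of Anonymous (2026) is

$$\dot\theta=-g+\tfrac\gamma2\,(\mathrm Dg)\,g,\qquad g(\theta)=p\odot Ap.\tag{1}$$

It is complete, and it conserves $\mathbf 1^\top\theta$ because $\mathbf 1^\top g\equiv0$. A trajectory *converges in the Nash sense* if all accumulation points of $p(t)$ lie in $\mathcal{SN}$.

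**The Nash Polytope.** Let $\mathcal I$ be the set of *retained* actions, those used by some equilibrium, and let $\mathcal L$ be its complement. Put

$$m=|\mathcal I|,\quad l=|\mathcal L|,\quad A_0=A_{\mathcal I,\mathcal I},\quad B=A_{\mathcal L,\mathcal I},\quad r=\operatorname{rank}A_0 .$$

We assume $l\ge1$. By strict complementarity (Anonymous, 2026, Proposition K.1),

$$\mathcal{SN}=\{q\in\Delta_{\mathcal I}:A_0q=0,\ Bq\ge0\},$$

and some equilibrium has support $\mathcal I$ and $Bq>0$. For $S\subseteq\mathcal I$, write $s=|S|$ and

$$F_S=\{h\in\ker A_0:\operatorname{supp}h\subseteq S\},\quad \mathcal X_S=F_S\cap\Delta_S^\circ,\quad \mathcal P_S=\{q\in\mathcal X_S:Bq>0\}.$$

**Definition 2.1.** *The **geometric margin** on $\mathcal P_S$ is $\mathrm{GM}(Bq)/\mathrm{GM}(q_S)$. We work with $l$ times its logarithm,*

$$W_S(q)=\sum_{j\in\mathcal L}\log (Bq)_j-\frac ls\sum_{i\in S}\log q_i.\tag{2}$$

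Critical points and Hessians of $W_S$ are taken relative to $\mathcal P_S$.

**Definition 2.2.** *An equilibrium with support $S$ is **regular** if $\operatorname{rank}A_{S,S}=r$ and $\mathcal P_S\ne\emptyset$. A game is regular if all its equilibria are.*

For such a support, $\dim\mathcal P_S=s-r-1$. Flat dominance means $A_0=0$ and $B>0$ entrywise.

**Proposition 2.1.** *(i) Equilibria with support $\mathcal I$ are regular, and so are games with flat dominance.*

*(ii) Fix $\mathcal I,\mathcal L$ and an invertible skew-symmetric $r\times r$ matrix $\Omega$, with $r\le m$. Let $A_0=U\Omega U^\top$ with $U\in\mathbb R^{m\times r}$. For almost every $(U,B)$, if the game has retained set $\mathcal I$, then it is regular and all critical points of every $W_S$ are nondegenerate.*

The proof is in Appendix C.1.

## 3 POLICY CONVERGENCE OF THE FLOW

**Theorem 3.1** (Nash Convergence ⇒ Policy Convergence unless $s=l$)**.** *Let $\gamma>0$, and suppose that every accumulation point of $p(t)$ is a regular equilibrium.*

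1. *All accumulation points have the same support $S$.*
2. *If $|S|\ne l$, then $p(t)$ converges.*
3. *Whenever $p(t)$ converges, its limit lies in $\mathcal P_S$ and is a critical point of $W_S$.*

*Proof Sketch.* The extragradient term damps motion transverse to $\ker A_0$. The remaining motion is driven by the vanishing mass on $\mathcal L$. It has an energy that is monotone when $s\ne l$ (Section 4.3), and the Łojasiewicz inequality then gives finite length. The full proof occupies Appendices C, D.1 and D.2. □

**Remark 1.** The exception $s=l$ is necessary, since the oscillating example of Anonymous (2026, Proposition J.1) has $s=l=2$. Regularity cannot be dropped from part 3, since the limit in Proposition G.2 of that paper ties with an unused action.

Under flat dominance, the exception disappears and no hypothesis on the trajectory is needed.

**Theorem 3.2** (Flat Dominance ⇒ Policy Convergence)**.** *Assume flat dominance and $0<\gamma<2/(3\max_{i,j}|A_{ij}|)$. Then $p(t)$ converges from every initialization, and the limit is a pure equilibrium for almost every initialization.*

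*Proof Sketch.* Center the retained and unused logits at a matrix scaling of $B$. In the limiting dynamics, the *difference* of their squared norms is a strict Lyapunov function. See Appendix D.3. □

## 4 IMPLICIT BIAS OF THE FLOW

### 4.1 Margin Maximization

**Theorem 4.1** (Selection Rule)**.** *Let $\gamma>0$.*

1. *The following holds for almost every initialization. If $p(t)$ converges to a regular equilibrium $q$ with support $S$, then either $\mathcal P_S=\{q\}$, or*
$$s>l,\qquad \nabla W_S(q)=0,\qquad \nabla^2W_S(q)\preceq0.$$
2. *Conversely, let $q\in\mathcal P_S$ be regular. Suppose that $\mathcal P_S=\{q\}$, or that $s>l$ and $q$ is a nondegenerate local maximizer of $W_S$. Then $p(t)\to q$ from a nonempty open set of initializations.*

For the generic games of Proposition 2.1(ii), this lists exactly the equilibria whose basins have positive measure.

### 4.2 Two Consequences

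**Corollary 4.2** (Sparsity)**.** *Suppose the game is regular, and either $m\le l$ or $A_0=0$. For almost every initialization, an equilibrium limit is an extreme point of $\mathcal{SN}$ with exactly $r+1$ actions. In particular, it is pure if $A_0=0$.*

Pure-strategy selection therefore does not need dominance. Section 5 shows that dominance without flatness does not even force an extreme point.

**Corollary 4.3** (Trichotomy)**.** *Suppose $\mathcal{SN}$ has more than one point and all its points have support $\mathcal I$.*

1. *If $m>l$, every Nash-convergent trajectory converges to a critical point of $W_{\mathcal I}$. Each nondegenerate local maximizer attracts a nonempty open set.*
2. *If $m=l$, almost no trajectory converges to an equilibrium. If $W_{\mathcal I}$ has a nondegenerate local maximizer, a nonempty open set of trajectories nevertheless converges in the Nash sense.*
3. *If $m<l$, almost no trajectory converges in the Nash sense.*

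### 4.3 Proof Overview

Let $\rho=\sum_{j\in\mathcal L}p_j$, and let a prime denote differentiation in $\tau=\int_0^t\rho$. Asymptotically, the distribution $\lambda=p_{\mathcal L}/\rho$ of the unused actions records a weighted average $y$ of past play:

$$\lambda\approx\Lambda(y):=\frac{\beta(y)}{By},\qquad \beta(y):=\Big(\sum_j\frac1{(By)_j}\Big)^{-1}.$$

The current policy $x$ responds to $\lambda$, and hence to its own past. This is the source of inertia. Let $a(x,\lambda)$ be the orthogonal projection of $x\odot B^\top\lambda$ onto $\{h/x:h\in F_S\}\subseteq\mathbb R^S$. Up to errors exponentially small in $\tau$, the pair $(x,y)\in\mathcal X_S\times\mathcal P_S$ obeys

$$x'=\Sigma(x)\,a\big(x,\Lambda(y)\big),\qquad y'=\beta(y)(x-y).\tag{3}$$

**Proposition 4.1** (Energy Identity)**.** *Define*

$$E(x,y)=-W_S(y)+s\log\frac{\mathrm{GM}(x/y)}{\mathrm{HM}(x/y)}.$$

*Along (3),*

$$\boxed{E'=-(s-l)\,\beta(y)\,\big[\mathrm{AM}(x/y)-\mathrm{HM}(x/y)\big].}\tag{4}$$

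The second term of $E$ and the bracket in (4) are nonnegative, and they vanish only when $x=y$. The former acts as kinetic energy, while $-W_S$ is the potential. Motion loses energy when $s>l$, conserves it when $s=l$, and gains it when $s<l$. Appendix E transfers the resulting stability picture to (1) and proves the theorem and corollaries of this section.

## 5 TOY EXAMPLES

Take rock–paper–scissors with one action duplicated:

$$A_0=\begin{pmatrix}0&0&-1&1\\0&0&-1&1\\1&1&0&-1\\-1&-1&1&0\end{pmatrix},\qquad q(z)=\tfrac16(1+z,\,1-z,\,2,\,2).$$

The $q(z)$ with $|z|\le1$ are the distributions in $\ker A_0$. Let $B$ have the rows $(b,d,1,1)$ and $(d,b,1,1)$, followed by $k$ rows $(1,1,1,1)$. The block $A_{\mathcal L,\mathcal L}$ is arbitrary. With $c=(b-d)/(b+d+4)$,

$$W_{\mathcal I}(q(z))=\log(1-c^2z^2)-\tfrac{2+k}4\log(1-z^2)+\text{const}.$$

**Both duplicates can survive.** Let $(b,d,k)=(19,1,0)$, so that every retained action beats every unused one. Then $c=3/4$, and the second derivative at $z=0$ is $-1/8$. By Theorem 4.1, the midpoint $q(0)$ of the Nash segment attracts an open set.

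**Unused actions set the friction.** Let $(b,d)=(4,-4)$. For every $k$, the Nash set is $\{q(z):|z|\le1/2\}$. For $k\le2$, the only critical point is the nondegenerate maximizer $z=0$.

- For $k=0,1$, every Nash-convergent trajectory ends at $q(0)$, whatever its initialization, and an open set does so.
- For $k=2$, a set of positive measure approaches the Nash set without converging.
- For $k\ge3$, almost no trajectory converges in the Nash sense.

**A known first integral.** Anonymous (2026, Eq. (96)) exhibits a rational first integral $R$ for its oscillating game, where $s=l=2$. Substitution gives $e^E=R/(9(R-4))$, so that conservation law is an instance of (4).

## 6 CONCLUSION

Actions of vanishing probability determine both the objective that softmax extragradient pursues on the Nash polytope and the damping with which it moves. Our results concern the continuous-time flow and regular equilibria. Outside flat dominance, we do not claim that every trajectory approaches the Nash set. Nonregular equilibria and the discrete algorithm are not treated here.

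## REFERENCES

Anonymous. Convergence and implicit bias of softmax extragradient flow in bilinear zero-sum games. Under review at ICLR 2027, 2026.

S. Chen, R. Zhou, Z. Zhang, M. Fazel, and S. S. Du. Unregularized linear convergence in zero-sum game from preference feedback. arXiv:2512.24818, 2025.

N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 31, 1979.

A. Haraux and M. A. Jendoubi. Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. *J. Differential Equations*, 144, 1998.

S.-Z. Huang and P. Takáč. Convergence in gradient-like systems which are asymptotically autonomous and analytic. *Nonlinear Analysis*, 46, 2001.

W. Krichene, A. Bayen, and P. Bartlett. Accelerated mirror descent in continuous and discrete time. *NeurIPS*, 2015.

L. Leal. Which Nash equilibrium? Solver-dependent selection on zero-sum Nash polytopes. arXiv:2606.28308, 2026.

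S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS notes, 1965.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev, and L. O. Chua. *Methods of Qualitative Theory in Nonlinear Dynamics, Part I*. World Scientific, 1998.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

A. Varre, M. Rofin, and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

A. Wibisono, A. C. Wilson, and M. I. Jordan. A variational perspective on accelerated methods in optimization. *PNAS*, 113, 2016.

## A DETAILED COMPARISON WITH PRIOR WORK

**Softmax Extragradient.** The closest work is Anonymous (2026). We take from it the coordinates $(\rho,x,\lambda)$, the clock $\tau$, the potentials $\sum_ih_ie^{-\theta_i}$, and the use of singular values to analyze the linearization. Its boundary system is the case $A_0=0$ of (8) below.

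The expression (2) also occurs there, in the proof of Lemma I.2, as an auxiliary function for establishing uniqueness of a rest point. Under flat dominance it is strictly convex in the centered logits, so it has no local maximum on a face of positive dimension. This is why margin maximizers do not appear in that setting. Theorem 3.2 removes the convergence hypothesis from that paper's Theorem 4.2 and extends the convergence assertions of its Theorems 4.3 and 4.4.

**Equilibrium Selection.** Chen et al. (2025) prove a KL selection rule, and Leal (2026) reports maximum-entropy selection by regularized solvers. Those objectives depend only on the Nash set and a reference policy. The geometric margin also depends on the payoffs of actions that no equilibrium plays. Varre et al. (2026) find a low-entropy bias of softmax gradient flow in loss minimization.

**Techniques.** Eliminating fast variables near a manifold of rest points is classical (Fenichel, 1979). Coupling a mirror variable to its running average is the mechanism of accelerated mirror descent (Krichene et al., 2015; Wibisono et al., 2016). There the coupling is designed, whereas here it arises from the unused logits. The modified energy in Appendix D.2 follows Haraux & Jendoubi (1998), and the treatment of decaying errors follows Huang & Takáč (2001).

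## B DYNAMICAL SYSTEMS TOOLKIT

**Theorem B.1** (Shilnikov et al., 1998, Chapter 5)**.** *Let $z_\star$ be a zero of a $C^k$ vector field, $4\le k<\infty$.*

*(a) If the linearization has an eigenvalue with positive real part, the points whose forward orbits stay in a sufficiently small neighborhood of $z_\star$ lie on a $C^1$ submanifold of positive codimension.*

*(b) Otherwise there are $C^{k-1}$ local coordinates $(v,n)$ centered at $z_\star$ in which*
$$\dot v=f(v),\qquad \dot n=N(v,n)\,n.$$
*Here $\mathrm Df(0)$ has spectrum on the imaginary axis, $N$ is continuous, and the eigenvalues of $N(0,0)$ have negative real part.*

In case (b), $\{n=0\}$ is a *center manifold*, and it contains all nearby rest points. The *phase map* $\pi(v,n)=(v,0)$ is a submersion sending orbits to orbits. A nearby orbit approaches its image exponentially, provided that the image stays near $z_\star$.

**Theorem B.2** (Łojasiewicz, 1965)**.** *If $H$ is real analytic near a compact set on which it equals a constant $H_\infty$, then $|H-H_\infty|^\vartheta\lesssim|\nabla H|$ near that set, for some $\vartheta\in[1/2,1)$.*

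## C BOUNDARY SYSTEM LIMIT OF THE FLOW

### C.1 Regular Equilibria

*Proof of Proposition 2.1.* Part (i) follows from the definitions and strict complementarity.

For almost every $U$, any $r$ rows are independent. A nonzero vector in $\ker A_0=\ker U^\top$ then has a support $S$ of size greater than $r$. Hence $A_{S,S}=U_S\Omega U_S^\top$ has rank $r$.

If $S$ is the support of an equilibrium and $\mathcal P_S=\emptyset$, then $\max_{q\in F_S\cap\Delta_S}\min_j(Bq)_j=0$. Adding $c$ to all entries of $B$ adds $c$ to this value. By Fubini's theorem, such $B$ form a null set.

Finally, adding to row $j$ of $B$ a vector $v\perp q$ changes $dW_S(q)$ by $v^\top/(Bq)_j$. This is an arbitrary functional on the tangent space of $\mathcal X_S$. So $(B,q)\mapsto dW_S(q)$ is a submersion, and parametric transversality gives nondegeneracy for almost every $B$. □

For $x\in\mathbb R^{\mathcal I}$, set
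$$G=\operatorname{diag}(x)A_0\operatorname{diag}(x),\qquad \zeta=G\mathbf 1=x\odot A_0x.$$
Let $q$ be regular with support $S$. The rows of $A_0$ indexed by $S$ span its row space, and the same holds for columns. This has two consequences.

- **(R1)** We have $\ker A_{S,S}=F_S$. For each $i\in\mathcal I\setminus S$, some $h^i\in F_{S\cup\{i\}}$ has $h^i_i=1$.
- **(R2)** Near $q$, we have $|A_0x|\lesssim|\zeta|$ and $\operatorname{rank}G=r$. Hence the pseudoinverse $G^+$ and the orthogonal projector $P=I-G^+G$ are analytic there. Skew-symmetry gives $PG=0$.

Put $b=x\odot B^\top\lambda$ and $a=Pb$. For $x\in\mathcal X_S$, the kernel of $G$ is spanned by the vectors $h/x$, $h\in F_S$, and the coordinate vectors outside $S$. So $a$ vanishes off $S$, agrees with its definition in Section 4.3, and satisfies

$$x\odot a\in F_S,\qquad \langle h/x,a\rangle=\lambda^\top Bh\quad(h\in F_S).\tag{5}$$

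In particular, $\Sigma(x)a$ is tangent to $\mathcal X_S$.

### C.2 Eliminating the Fast Variables

Write $p=((1-\rho)x,\rho\lambda)$. Then

$$\dot\rho=\rho(1-\rho)(\lambda^\top\dot\theta_{\mathcal L}-x^\top\dot\theta_{\mathcal I}),\qquad\dot x=\Sigma(x)\dot\theta_{\mathcal I},\qquad\dot\lambda=\Sigma(\lambda)\dot\theta_{\mathcal L}.\tag{6}$$

This is a polynomial vector field $X$ on the affine space $\{\mathbf 1^\top x=\mathbf 1^\top\lambda=1\}$. Differentiation gives
$$\mathrm Dg=\operatorname{diag}(p)A\operatorname{diag}(p)+\operatorname{diag}(g)-2gp^\top,$$
and likewise $\dot\zeta=(G+\operatorname{diag}(\zeta)-2\zeta x^\top)\dot\theta_{\mathcal I}$. Let $\epsilon=|\rho|+|\zeta|$. Since $g=(\zeta-\rho b,\ \rho\lambda\odot Bx)+O(\epsilon^2)$, we obtain

$$\begin{aligned}\dot\theta_{\mathcal I}&=-(I-\tfrac\gamma2G)(\zeta-\rho b)+O(\epsilon^2),\\ \dot\theta_{\mathcal L}&=-\rho\,\lambda\odot Bx+O(\epsilon^2),\qquad \dot\zeta=G\dot\theta_{\mathcal I}+O(\epsilon^2).\end{aligned}\tag{7}$$

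For the rest of this appendix, fix a trajectory satisfying the hypothesis of Theorem 3.1. Then $\epsilon\to0$, and by compactness (R2) holds uniformly at large times. All estimates below concern large times.

**Lemma C.1.** *We have $\zeta=O(\rho)$ and $\tau\to\infty$. There is a path $\tilde x=x+O(\rho)$ such that $(\tilde x,\lambda)$ solves, with error $O(\rho)$, the boundary system*

$$x'=\Sigma(x)a(x,\lambda),\qquad\lambda'=-\Sigma(\lambda)(\lambda\odot Bx).\tag{8}$$

*Proof.* By (7) and skew-symmetry,
$$\langle\zeta,\dot\zeta\rangle=-\tfrac\gamma2|G\zeta|^2+O\big(|\zeta|(\rho+\epsilon^2)\big).$$
Since $\zeta\in\operatorname{ran}G$, we have $|G\zeta|\gtrsim|\zeta|$. Also $\dot\rho/\rho=O(\epsilon)\to0$. Thus $f=|\zeta|/\rho$ satisfies $\frac d{dt}f^2\le-cf^2+O(f)$ for some $c>0$, and is bounded. It follows that $\dot\theta=O(\rho)$ and $\dot\rho=O(\rho^2)$. Hence $\rho\gtrsim1/t$ and $\tau\to\infty$.

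Let $\tilde\theta=\theta_{\mathcal I}-G^+\zeta$. As $\frac d{dt}G^+=O(\rho)$, (7) gives
$$\dot{\tilde\theta}=P\dot\theta_{\mathcal I}+O(\rho^2)=\rho a+O(\rho^2).$$
Take $\tilde x=\operatorname{softmax}(\tilde\theta)$. The equation for $\lambda$ follows from (6) and (7). □

### C.3 Boundary Estimates

Call a quantity *negligible* if it is $O(e^{-c\tau})$ for some $c>0$, and write $\approx$ for equality up to negligible terms. Put
$$Z=\sum_ke^{\theta_k},\qquad V=\sum_j\lambda_j^2(Bx)_j.$$

**Lemma C.2.** *There are $c,c'>0$ such that*
$$\int_{\tau_1}^{\tau_2}V\,d\tau\ge c(\tau_2-\tau_1)-c'\qquad(\tau_1\le\tau_2).\tag{9}$$
*Moreover, $\rho$ and $1/Z$ are negligible, and $1/\lambda$ is bounded.*

*Proof.* Since $V$ is bounded, (9) follows once $\liminf_{\tau\to\infty}\int_\tau^{\tau+1}V>0$. Suppose this fails. By Arzelà–Ascoli, suitable time shifts of $(\tilde x,\lambda)$ converge on $[0,1]$ to a solution of (8) with $\int_0^1V\le0$. Its $x$-component consists of regular equilibria.

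As $Bx\ge0$, this solution has $\lambda\odot Bx\equiv0$. So $\lambda$ is constant and $\lambda^\top Bx\equiv0$. Differentiating and applying (5) with $h=x\odot a$ gives
$$0=\lambda^\top B(x\odot a)=|a|^2.$$
By (5), $\lambda^\top Bh=0$ for all $h\in\mathcal P_{\operatorname{supp}x}$. This set is nonempty and its points satisfy $Bh>0$, a contradiction.

Next, $(\log\sum_{j\in\mathcal L}e^{\theta_j})'=-V+O(\rho)$, so $\rho Z=\sum_{j\in\mathcal L}e^{\theta_j}$ is negligible. Conservation of $\mathbf 1^\top\theta$ forces $\max_i\theta_i\gtrsim\tau$. Hence $1/Z$ and $\rho$ are negligible. Finally,

$$(1/\lambda_j)'=(Bx)_j-\big(V+O(\rho)\big)/\lambda_j,\tag{10}$$

so $1/\lambda_j$ is bounded by (9) and variation of constants. □

**Lemma C.3.** *All accumulation points have the same support $S$, and $p_i$ is negligible for $i\notin S$.*

*Proof.* Let $u=e^{-\theta}$, and put $\Phi_h=h^\top u_{\mathcal I}$ for $h\in\ker A_0$. Using $u_kp_k=1/Z$,
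$$Z\dot u=Ap-\tfrac\gamma2\big[A(p\odot g)+Ap\odot(g-2(p^\top g)\mathbf 1)\big].$$
For any $v$ we have $h^\top(Av)_{\mathcal I}=-(Bh)^\top v_{\mathcal L}$. Both $g$ and $(Ap)_{\mathcal I}$ are $O(\rho)$, by (R2) and Lemma C.1. Therefore
$$\Phi_h'=-\big(\lambda^\top Bh+O(\rho)\big)/Z.$$
So $\Phi_h$ has a finite limit $\Phi_h^\infty$. With $T(\tau)=\int_\tau^\infty Z^{-1}$,

$$|\Phi_h-\Phi_h^\infty|\lesssim T,\qquad\text{and}\qquad\Phi_h-\Phi_h^\infty\gtrsim T\ \text{ if }Bh>0.\tag{11}$$

Taking $h\in\mathcal P_{\mathcal I}$ shows that $u_{\mathcal I}$ is bounded.

Let $S$ be the union of the supports of the equilibria $h$ with $\Phi^\infty_h=0$. Consider any sequence $\tau_n\to\infty$ along which $p\to q$ and $u_{\mathcal I}\to u^*$. Put $S_1=\operatorname{supp}q$ and $S_2=\{i:u_i^*=0\}$. Since $u_i=1/(Zp_i)$, we have $S_1\subseteq S_2$. Since $\Phi_h^\infty=h^\top u^*$, we have $S\subseteq S_2$.

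Choose $\bar q\in\mathcal P_{S_1}$ and apply (R1) to $S_1$. For small $\eta>0$, the vector
$$h=\bar q+\eta\sum_{i\in S_2\setminus S_1}h^i$$
is a positive multiple of an equilibrium with support $S_2$, and $\Phi_h^\infty=0$. Hence $S_2=S$. At the times $\tau_n$, (11) gives
$$\Phi_h\lesssim T\lesssim\Phi_{\bar q}\lesssim1/Z.$$
Thus $p_i=1/(Zu_i)\gtrsim1$ for $i\in S$ at those times, and $S_1=S$.

Every sequence of times tending to infinity has such a subsequence. So all accumulation points have support $S$, and $\liminf u_i>0$ for $i\in\mathcal I\setminus S$. For these $i$, $p_i=O(1/Z)$. For $j\in\mathcal L$, $p_j\le\rho$. □

### C.4 The Second-Order System

**Lemma C.4.** *There is a $C^1$ path $(\hat x,y)$ in a compact subset of $\mathcal X_S\times\mathcal P_S$ that solves (3) with negligible error and satisfies $p_{\mathcal I}\approx\hat x$ and $\lambda\approx\Lambda(y)$.*

*Proof.* Let $\hat x$ be the orthogonal projection of $\tilde x$ onto the affine hull of $\mathcal X_S$. The vector $\tilde x$ satisfies the linear equations of this hull up to negligible errors, so $\hat x\approx\tilde x\approx p_{\mathcal I}$. By Lemma C.3, $\hat x$ stays in a compact convex subset of $\mathcal X_S$ from some time $\tau_0$ on. Because $\Sigma(\hat x)a(\hat x,\lambda)$ is tangent to $\mathcal X_S$, Lemma C.1 gives $\hat x'\approx\Sigma(\hat x)a(\hat x,\lambda)$.

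Define
$$w'=\hat x-Vw,\quad w(\tau_0)=\hat x(\tau_0),\qquad\nu=\mathbf 1^\top w,\qquad y=w/\nu.$$
Then $\nu'=1-V\nu$, so $\nu\asymp1$ by (9) and boundedness of $V$. Also $y'=(\hat x-y)/\nu$, so $y$ stays in the same convex set as $\hat x$.

By (10), $e=1/\lambda-Bw$ satisfies $e'\approx-Ve$, and is therefore negligible. Thus $\nu By\approx1/\lambda\ge\mathbf 1$, which bounds $By$ away from zero. Summing $\lambda_j\approx1/(\nu(By)_j)$ gives $1/\nu\approx\beta(y)$, and then $\lambda\approx\Lambda(y)$. □

We will also use the converse relation. Along (3), $(\log By)'=\Lambda(y)\odot Bx-\beta\mathbf 1$. Hence $(x,y)\mapsto(x,\Lambda(y))$ sends solutions of (3) to solutions of (8).

## D PROOFS FOR SECTION 3

### D.1 Proof of Proposition 4.1: Energy Identity

Write $\lambda=\Lambda(y)$, $\bar a=x^\top a$, and $J=\sum_iy_i/x_i=s/\mathrm{HM}$, where means refer to $x/y$. Then
$$E=-\sum_j\log(By)_j+\Big(\frac ls-1\Big)\sum_i\log y_i+\sum_i\log x_i+s\log\frac Js.$$
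Applying (5) with $h=x$ and with $h=y$ gives
$$\sum_ia_i=\lambda^\top Bx,\qquad\sum_i\frac{y_ia_i}{x_i}=l\beta.$$
Consequently,

$$\begin{aligned}\Big(\sum_j\log(By)_j\Big)'&=\lambda^\top Bx-l\beta,&\Big(\sum_i\log y_i\Big)'&=s\beta(\mathrm{AM}-1),\\ \Big(\sum_i\log x_i\Big)'&=\lambda^\top Bx-s\bar a,&J'&=(s-l)\beta+(\bar a-\beta)J.\end{aligned}$$

Substituting, all terms cancel except $(l-s)\beta\,\mathrm{AM}+(s-l)\beta\,\mathrm{HM}$. □

### D.2 Proof of Theorem 3.1

Part 1 is Lemma C.3. For $y\in\mathcal P_S$, define
$$\xi(y)=\frac{a(y,\Lambda(y))}{\beta(y)}-\frac ls\mathbf 1.$$
By (5), $y\odot\xi\in F_S$ and $\langle h/y,\xi\rangle=dW_S(y)[h]$ for $h\in F_S$. Since $W_S$ is homogeneous of degree zero, taking $h=y$ gives $\xi\perp\mathbf 1$. It follows that $|\xi|\asymp|\nabla W_S|$ on compact sets.

**Part 3.** Suppose $p\to q$. In Lemma C.4, $\hat x\to q$, and $y'=(\hat x-y)/\nu$ forces $y\to q$. So $q\in\mathcal P_S$ and $\lambda\to\Lambda(q)$. The derivative $\hat x'$ tends to $\beta(q)\Sigma(q)\xi(q)$, which must vanish. Then $\xi(q)$ is both parallel and orthogonal to $\mathbf 1$, so it is zero.

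**Part 2, Step 1: A strict Lyapunov function.** Let $\delta=\Pi\log(x/y)$ and $\mu=|\xi|+|\delta|$. On compact subsets of $\mathcal X_S\times\mathcal P_S$, we have $|\delta|\asymp|x-y|$ and $\mathrm{AM}-\mathrm{HM}\asymp|\delta|^2$. Along (3),
$$\delta'=\beta\xi+O(|\delta|),\qquad\xi'=O(|\delta|).$$
Hence $\langle\xi,\delta\rangle'\ge c|\xi|^2-c'|\delta|^2$. For small $\eta>0$, (4) shows that the analytic function
$$H=\operatorname{sgn}(s-l)\,E-\eta\langle\xi,\delta\rangle$$
satisfies $-H'\gtrsim\mu^2$ along (3). The vector field of (3) is $O(\mu)$. So is $\nabla H$, since the kinetic term of $E$ vanishes to second order at $x=y$.

**Step 2: Finite length.** The path of Lemma C.4 solves (3) with error $O(e^{-\kappa\tau})$ for some $\kappa>0$. Put $\bar\mu=\mu+e^{-\kappa\tau}$. By Young's inequality, for a large constant $D$,
$$-\big(H+De^{-2\kappa\tau}\big)'\gtrsim\bar\mu^2$$
along this path. The bracket is bounded below, so it decreases to a limit $H_\infty$, and $H=H_\infty$ on the compact limit set.

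Let $f=H+De^{-2\kappa\tau}-H_\infty>0$. Theorem B.2 gives $f^\vartheta\lesssim\bar\mu$ at large times, using $\vartheta\ge1/2$. Therefore $-(f^{1-\vartheta})'\gtrsim\bar\mu$, and $\int^\infty\bar\mu\,d\tau<\infty$. The path has speed $O(\bar\mu)$, so it converges, and so does $p$. □

### D.3 Proof of Theorem 3.2

Under these hypotheses every trajectory converges in the Nash sense (Anonymous, 2026, Theorem 3.2). The game is regular, so Appendix C applies. It provides a support $S$ and a path $(\hat x,\lambda)$ in a compact subset of $\Delta_S^\circ\times\Delta_{\mathcal L}^\circ$ that solves (8) with negligible error. Here $P=I$ and $a=x\odot B^\top\lambda$.

By Lemma I.2(i) of that paper, there are $q^S\in\Delta_S^\circ$ and $\lambda^S\in\Delta_{\mathcal L}^\circ$ for which the positive matrix $R_{ji}=\lambda_j^SB_{ji}q_i^S$ has constant row sums and constant column sums. Set
$$\varphi=\Pi\log(\hat x/q^S),\qquad\psi=\Pi\log(\lambda/\lambda^S),\qquad Q=\tfrac12\big(|\varphi|^2-|\psi|^2\big).$$
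Then $\lambda_jB_{ji}\hat x_i=\chi R_{ji}e^{\varphi_i+\psi_j}$ for a scalar $\chi\asymp1$. The constant sums imply $\sum_{i,j}R_{ji}(\varphi_i+\psi_j)=0$.

By (8), $\varphi'\approx\Pi a$ and $\psi'\approx-\Pi(\lambda\odot B\hat x)$. Hence
$$Q'\approx\sum_{i,j}\lambda_jB_{ji}\hat x_i(\varphi_i+\psi_j)=\chi\sum_{i,j}R_{ji}\big(e^{\varphi_i+\psi_j}-1\big)(\varphi_i+\psi_j).$$
The last expression is at least a positive constant times
$$\sum_{i,j}(\varphi_i+\psi_j)^2=l|\varphi|^2+s|\psi|^2.$$
Since $Q$ is bounded, $|\varphi|^2+|\psi|^2$ is integrable. Its derivative is bounded, so it tends to zero. Thus $p\to q^S$.

The almost-everywhere statement follows from Corollary 4.2, whose proof below does not use this theorem. □

## E PROOFS FOR SECTION 4

Let $q\in\mathcal P_S$ be regular and critical for $W_S$. Put
$$z_q=(0,q,\Lambda(q)),\qquad\beta=\beta(q),\qquad\alpha=l\beta/s.$$
At $z_q$ we have $V=\beta$, $a=\alpha\mathbf 1$ on $S$, and $a=0$ off $S$. By Appendix D.2, $p\to q$ if and only if $(\rho,x,\lambda)\to z_q$.

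### E.1 Two Technical Lemmas

**Lemma E.1** (Local Reduction)**.** *Theorem B.1(b) applies to $X$ at $z_q$. Let $\mathcal C$ be the center manifold, $\pi$ the phase map, and $\mathcal Z=\{\rho=0,\ A_0x=0\}$. Near $z_q$:*

1. *$\mathcal C\cap\{\rho=0\}=\mathcal Z$ is a hypersurface of $\mathcal C$.*
2. *On $\mathcal C$ we have $X=\rho Y$ and $-\dot\rho\asymp\rho^2$. The field $Y$ can be taken of any finite smoothness, and it restricts to (8) on $\mathcal Z$.*
3. *The open set $\{\rho\circ\pi>0\}$ contains states of finite logits arbitrarily close to $z_q$.*

*Proof.* The field $X$ vanishes on $\mathcal Z$. At $q$, the map $d\zeta=\operatorname{diag}(q)A_0$ has kernel $\ker A_0$ and range $\operatorname{ran}G$. So $(d\rho,d\zeta)$ identifies the normal space of $\mathcal Z$ with $\mathbb R\times\operatorname{ran}G$. By (7), the linearization acts on this space as
$$\dot\rho=0,\qquad\dot\zeta=-G(I-\tfrac\gamma2G)(\zeta-\rho b).$$
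It has $r$ eigenvalues of the form $-i\omega-\gamma\omega^2/2$ with $\omega$ real and nonzero. All other eigenvalues of $\mathrm DX(z_q)$ are zero.

Since $d\rho\circ\mathrm DX(z_q)=0$, the form $d\rho$ vanishes on the stable subspace, and hence does not vanish on the center subspace. Also $\mathcal Z\subseteq\mathcal C$ locally and $\dim\mathcal C=\dim\mathcal Z+1$. This proves part 1.

On $\mathcal C$, both $X$ and $\zeta$ are therefore $\rho$ times smooth functions. Hence $\dot\rho$ and $\dot\zeta$ are $O(\rho^2)$. By (7), $G\dot\theta_{\mathcal I}=O(\rho^2)$, so
$$\dot\theta_{\mathcal I}=P\dot\theta_{\mathcal I}+O(\rho^2)=\rho a+O(\rho^2).$$
Substituting in (6) gives (8), together with $\dot\rho=-\rho^2(V+x^\top a+O(\rho))$. This proves part 2.

Finally, $d(\rho\circ\pi)=d\rho$ at $z_q$. The points $z_q+\eta(1,\mathbf 1/m-q,0)$ with small $\eta>0$ prove part 3. □

By part 2, an $X$-orbit in $\mathcal C\cap\{\rho>0\}$ that stays near $z_q$ has $\rho\asymp1/t$. Such orbits are exactly the time changes of the forward $Y$-orbits that stay there.

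**Lemma E.2** (Spectrum)**.**

1. *If $\mathcal P_S=\{q\}$, or if $s>l$ and $\nabla^2W_S(q)\prec0$, all eigenvalues of $\mathrm DY(z_q)$ have negative real part.*
2. *If $\dim\mathcal P_S\ge1$, and either $s<l$ or $\nabla^2W_S(q)\not\preceq0$, some eigenvalue has positive real part.*
3. *If $\dim\mathcal P_S\ge1$, $s=l$ and $\nabla^2W_S(q)\preceq0$, no eigenvalue has positive real part. Moreover, $(x,y)\mapsto(0,x,\Lambda(y))$ embeds a neighborhood of $(q,q)$ as a locally invariant manifold $\mathcal N$ whose tangent space at $z_q$ is the center subspace of $Y$.*

*Proof.* The coordinate $\rho$ contributes the eigenvalue $-(\alpha+\beta)$. By (R1), the functions $x_i$, $i\in\mathcal I\setminus S$, are independent coordinates on $\mathcal Z$. They satisfy $x_i'=x_i(a_i-x^\top a)$, so each contributes $-\alpha$. The Jacobian is block triangular, and it remains to linearize (8) on $\mathcal X_S\times\Delta^\circ_{\mathcal L}$.

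On $\mathcal K=\{h/q:h\in F_S\}$, define $M(h/q)=Bh/Bq$. Then $M\mathbf 1=\mathbf 1$, and criticality says that $M^*\mathbf 1=\frac ls\mathbf 1$. So $M$ maps $\mathcal T=\mathcal K\cap\mathbf 1^\perp$ into $\mathbf 1^\perp\subset\mathbb R^l$. By homogeneity and criticality, the Hessian of $W_S$ descends to $F_S$ modulo $q$. It is therefore equivalent to the form

$$\varphi\mapsto\tfrac ls|\varphi|^2-|M\varphi|^2\qquad\text{on }\mathcal T.\tag{12}$$

Consider variations $\varphi=dx/q$ and $\psi=d\lambda/\Lambda(q)$. The vector $x\odot(a-\alpha\mathbf 1)$ lies in $F_S$ and vanishes at $z_q$, so $da\in\mathcal K$. Differentiating (5) gives $da=\alpha\varphi+\beta M^*\psi$. Also $d(\lambda\odot Bx)=\beta(\psi+M\varphi)$. After centering, the linearization on $\mathcal T\oplus\mathbf 1^\perp$ is
$$\varphi'=\alpha\varphi+\beta M^*\psi,\qquad\psi'=-\beta M\varphi-\beta\psi.$$

It has eigenvalue $\alpha$ on $\ker M$, and eigenvalue $-\beta$ on the orthogonal complement of $M\mathcal T$. Each nonzero singular value $\sigma$ of $M|_{\mathcal T}$ contributes a block
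$$\beta\begin{pmatrix}l/s&\sigma\\-\sigma&-1\end{pmatrix},\qquad\operatorname{tr}=\beta\,\frac{l-s}s,\qquad\det=\beta^2\Big(\sigma^2-\frac ls\Big).$$
Comparison with (12) proves parts 1 and 2.

In part 3, $M|_{\mathcal T}$ is injective and every block has spectrum on the imaginary axis. The center subspace is thus $\mathcal T\oplus M\mathcal T$. In centered logarithmic coordinates, the stated map has differential $(\varphi_1,\varphi_2)\mapsto(\varphi_1,-M\varphi_2)$, an isomorphism onto this subspace. Local invariance was noted after Lemma C.4. □

### E.2 Proof of Theorem 4.1

**Part 2.** By Lemma E.2(1), $z_q$ is a sink of $Y$. Hence every $X$-orbit starting near $z_q$ with $\rho\circ\pi>0$ converges to $z_q$. By Lemma E.1(3), these include a nonempty open set of initial logits.

**Part 1, Step 1: Null sets for $Y$.** By Theorem 3.1, the limit is critical. There are finitely many supports, so fix $S$. Call a critical point *excluded* if it falls under part 2 or part 3 of Lemma E.2. We must show that the excluded points together attract a null set.

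Fix an excluded $q$. Let $\mathcal D\subseteq\mathcal C$ consist of the points whose forward $Y$-orbits stay in a small neighborhood of $z_q$ and converge to $z_{q'}$ for some critical point $q'$ of $W_S$. We claim that $\mathcal D$ is null in $\mathcal C$. In case 2, this is Theorem B.1(a).

In case 3, let $\pi_Y$ be the phase map of $Y$. Its restriction to $\mathcal N$ is a local diffeomorphism onto the center manifold of $Y$. So
$$\varpi=(\pi_Y|_{\mathcal N})^{-1}\circ\pi_Y$$
is a submersion onto $\mathcal N$ that fixes $\mathcal N$ and sends orbits to orbits. Since $s=l$, (4) makes $E\circ\varpi$ a first integral of $Y$.

By Theorem B.2, all critical points near $q$ have the same value of $W_S$. Hence
$$\mathcal D\subseteq\{E\circ\varpi=-W_S(q)\}.$$
The function $E$ is analytic on $\mathcal N$, and its kinetic term makes it nonconstant. Its level sets are null, and so are their preimages under a submersion. This proves the claim.

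**Step 2: Null sets for the flow.** Consider an $X$-orbit that stays in a small neighborhood $\mathcal U_q$ of $z_q$ and converges to some $z_{q'}$ as above. Its image under $\pi$ has the same limit. The image cannot have $\rho<0$, because $\rho$ would then decrease away from zero. So the orbit starts in the null set $\pi^{-1}(\mathcal D\cup\mathcal Z)$.

Countably many of the neighborhoods $\mathcal U_q$ cover all $z_{q'}$ with $q'$ excluded. A trajectory converging to an excluded point therefore lies, at some integer time, in one of countably many null sets. The time maps of (1) are diffeomorphisms, and $\theta\mapsto(\rho,x,\lambda)$ is a submersion. Hence the corresponding initial logits form a null set. □

### E.3 Proofs of Corollaries 4.2 and 4.3

*Proof of Corollary 4.2.* We rule out the second alternative in Theorem 4.1(1). If $m\le l$, then $s>l$ is impossible. If $A_0=0$, then $\dim\mathcal T=s-1$. Negative semidefiniteness of (12) makes $M:\mathcal T\to\mathbf 1^\perp$ injective, which again gives $s\le l$.

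Therefore $\mathcal P_S=\{q\}$. This means $F_S=\mathbb Rq$, so $q$ is extreme and $s=r+1$. □

*Proof of Corollary 4.3.* The game is regular by Proposition 2.1(i). The only support is $\mathcal I$, and $\dim\mathcal P_{\mathcal I}\ge1$. Parts 1 and 3, and the first assertion of part 2, follow from Theorems 3.1 and 4.1.

For the remaining assertion, let $m=l$ and let $q$ be a nondegenerate local maximizer. The first integral $E$ has a strict local minimum at $(q,q)$, so $z_q$ is Lyapunov stable on $\mathcal N$. The flow on $\mathcal N$ is conjugate, through $\pi_Y$, to the center flow of $Y$. By Theorem B.1(b), $z_q$ is Lyapunov stable for $Y$.

By Lemma E.1, a nonempty open set of trajectories of (1) then stays near $z_q$ and approaches $\mathcal Z$. Their policy accumulation points lie in $\ker A_0$ near $q$, and hence in $\mathcal P_{\mathcal I}\subseteq\mathcal{SN}$. □
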